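\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Identifiability of sparse joint shift without sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under sparse joint shift (SJS), the target distribution is a reweighting of the
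source distribution by a function of the label and of an unknown part of the
features. The known conditions for recovering the target from its feature
distribution are only sufficient, and they fail once half of the $d$ features may
shift. We give a weaker sufficient condition which is also necessary for shifts of
subsets of features with a joint density or mass function. For $\ell$ classes and
features with $c$ values each, shifts of $m$ unknown features are identifiable for
almost every source if $\ell\,(2-c^{-\min(m,d-m)})\le c^{d-m}$, and for no source
with full support otherwise. For continuous features, almost every source with
analytic posterior probabilities identifies shifts of $d-1$ unknown features, and
even shifts through an unknown polynomial map or neural network with $d-1$ outputs.
For polynomial log-odds, which include Gaussian classes, we give an explicit
condition.
\end{abstract}

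\section{Introduction}

\emph{Sparse joint shift (SJS)}, due to Chen et al.~\cite{CZZ}, describes dataset
shift in which the importance weight depends only on the label and on some of the
features. Which features these are is not known. Tasche~\cite{T24} extended the
model to arbitrary functions of the features. His identifiability theorem states
that two such shifts with the same feature distribution coincide if a conditional
confusion matrix has full rank.

This matrix is conditioned on the information used by \emph{both} shifts. If they
use all the features between them, nothing is left to tell the classes apart. The
condition of Chen et al.\ has the same limitation, and they concluded that
``the sparsity is necessary for the shift to be identifiable''. We show that the
sources which need sparsity are exceptional. Our results are these:
\begin{itemize}
\item Theorem~\ref{th:exact} replaces the rank condition by the condition that the
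values $\delta_n$ of certain linear programmes tend to zero. It contains
Theorem~4.7 of \cite{T24}, whose hypothesis forces $\delta_n=0$. The new condition
is also necessary under a domination assumption which holds throughout the setting
of \cite{CZZ}.
\item For finitely many feature values, we determine exactly how many unknown
features may shift (Theorem~\ref{th:trees} and Corollary~\ref{co:threshold}).
With $d$ features, $c$ values per feature and $\ell$ classes, the earlier results
allow at most $(d-\log_c\ell)/2$ shifted features. Almost every source allows any
number up to $d-\log_c(2\ell)$.
\item For polynomial log-odds, identifiability can be read off from the monomials
which occur (Theorem~\ref{th:poly}). In particular, Gaussian classes with
covariance matrices in general position allow $d-1$ unknown features to shift.
\item For continuous features, almost every source with analytic posterior
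probabilities identifies SJS simultaneously for all transformations into
$\R^{d-1}$ from any given countable collection of parametric families
(Theorem~\ref{th:generic}). The dimension $d-1$ is optimal, and the weights are
given by an inversion formula (Proposition~\ref{pr:inverse}).
\end{itemize}
None of these results requires the weights to be bounded, smooth or parametric.

Section~\ref{se:related} reviews earlier work, and Section~\ref{se:setting} states
the problem and the known result. Section~\ref{se:analyses} contains the theorems,
and Section~\ref{se:how} discusses how the target is recovered.
Appendix~\ref{se:tools} collects notation and standard facts. The longer proofs are
deferred to Appendix~\ref{se:proofs}.

\section{Related work}\label{se:related}

The closest results are Theorem~1 of Chen et al.~\cite{CZZ} and Theorem~4.7 of
Tasche~\cite{T24}. Later work on SJS has, to our knowledge, left their conditions
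unimproved:
\begin{itemize}
\item Tasche~\cite{T23} restates the rank condition and poses the problem of
finding the feature transformations which entail SJS. Theorem~\ref{th:generic}
addresses the uniqueness aspect of that problem.
\item Teisseyre and Mielniczuk~\cite{TM} admit a shifted set of any size, but take
it as given and fit a parametric model.
\item Amoukou et al.~\cite[Proposition~4.1]{EPA} characterise the minimal shifted
set through the joint target distribution of features and labels. That
distribution is the unknown in our problem.
\end{itemize}

In the literature on missing data, the features which do not shift are called
shadow variables. For a known shadow variable, identification rests on a
completeness condition (D'Haultfoeuille~\cite{DH}), and linear programmes give
bounds when it fails (Chen et al.~\cite{CSX}). Chen et al.~\cite{CSF} search for a
shadow variable under a parametric outcome model. In the related setting of
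invalid instruments, Sun et al.~\cite{SLT} use interactions to avoid assuming that
a majority of the instruments is valid.

Several of our tools come from other fields. The linear system behind
Theorem~\ref{th:trees} is a $k$-frame in the sense of rigidity theory. The link
between its rank and disjoint spanning trees is due to Tay~\cite{Tay}, and the
determinant argument we use is that of White and Whiteley~\cite{WW}. What is new
there is the connection with SJS and the resulting threshold. The sampling in
Theorem~\ref{th:exact} resembles sampling from graph limits (Lov\'asz and
Szegedy~\cite{LS}). The proof of Theorem~\ref{th:generic} combines a count of
Taylor coefficients, as in the work of Hilbert and Ostrowski~\cite{Ost} on
superpositions of functions, with Gromov's idea of inverting a generic
differential operator by another differential operator
\cite[Section~2.3.8]{Gro}.

\section{Setting}\label{se:setting}

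We work in the framework of \cite{T24}.

\begin{assumption}\label{as:setting}
$(\Omega,\mathcal M,P)$ is a probability space, and $P$ is called the
\emph{source}. The classes $A_1,\dots,A_\ell$, $\ell\ge2$, form a partition of
$\Omega$ into events of positive probability. A sub-$\sigma$-algebra $\cH$
describes the features, and $\mathcal M=\sigma(\cH\cup\{A_1,\dots,A_\ell\})$.
\end{assumption}

This assumption is in force throughout. We write $\pi=(\pi_1,\dots,\pi_\ell)$,
with $\pi_i=P[A_i\,|\,\cH]$, for the \emph{posterior}. Given a feature space
$\mathcal X$, we take $\Omega=\mathcal X\times\{1,\dots,\ell\}$ and specify a
source by its feature distribution and its posterior.

\begin{definition}[Sparse joint shift]
Let $\cF\subset\cH$ be a $\sigma$-algebra. A probability measure $Q\ll P$ with
$Q[A_i]>0$ for all $i$ is an \emph{$\cF$-SJS} of $P$ if
\[
\frac{dQ}{dP}\ =\ \sum_{i=1}^\ell u_i\,\mathbf 1_{A_i}
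\]
for an $\cF$-measurable random vector $u\ge0$, called a \emph{weight} of $Q$.
\end{definition}

By Theorem~4.1 of \cite{T24}, this is equivalent to saying that $P$ and $Q$ have
the same feature distribution conditional on $\cF$ and the class. Only the
restriction $Q|\cH$ is observed. Its density with respect to $P|\cH$ is
$\ip u\pi$.

\begin{definition}[Identifiability]\label{de:ident}
The source $P$ \emph{identifies the pair} $(\cF,\cF')$ if $Q|\cH=Q'|\cH$ implies
$Q=Q'$ whenever $Q$ is an $\cF$-SJS and $Q'$ is an $\cF'$-SJS of $P$. It
\emph{identifies a family} $\fF$ of $\sigma$-algebras if it identifies all pairs
of members, equal or not.
\end{definition}

If $\cH$ is generated by $X=(X_1,\dots,X_d)$, we put $X_I=(X_j)_{j\in I}$ and
$\cF_I=\sigma(X_I)$. The $m$-SJS model of \cite{CZZ} corresponds to the family
$\fF_m=\{\cF_I:|I|\le m\}$. The result to be improved reads as follows.

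\begin{theorem}[Tasche {\cite[Theorem~4.7]{T24}}]\label{th:old}
Let $\cG=\sigma(\cF\cup\cF')$ and $P_k=P[\,\cdot\,|\,A_k]$. Suppose that for some
$\cH$-measurable $Y_1,\dots,Y_\ell\ge0$, the real matrix
$R=(E_{P_k}[Y_i\,|\,\cG])_{i,k}$ is almost surely invertible. Then $P$ identifies
$(\cF,\cF')$.
\end{theorem}

\begin{remark}\label{rm:barrier}
Let the posterior be strictly positive. If $\cG=\cH$, all columns of $R$ are
equal. So Theorem~\ref{th:old} cannot cover $\fF_m$ unless $m<d/2$. If each
feature has $c$ values, the rank of $R$ for $(\cF_I,\cF_J)$ is at most the number
$c^{d-|I\cup J|}$ of points in an atom of $\cG$. Covering $\fF_m$ then requires
$\ell\le c^{d-2m}$. The same restrictions apply to Theorem~1 of \cite{CZZ}, which
asks for $\ell$ linearly independent functions of the features outside $I\cup J$.
\end{remark}

\section{Analyses of identifiability}\label{se:analyses}

\subsection{Characterising identifiability}

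Fix $\sigma$-algebras $\cF,\cF'\subset\cH$. A \emph{matching pair} consists of an
$\cF$-measurable $u\ge0$ and an $\cF'$-measurable $v\ge0$, with values in
$\R^\ell$, such that
\begin{equation}\label{eq:match}
\ip{u-v}\pi=0\ \text{ almost surely}\qquad\text{and}\qquad E_P[\ip u\pi]<\infty.
\end{equation}
It is \emph{trivial} if $(u_i-v_i)\,\pi_i=0$ almost surely for all $i$.

\begin{lemma}\label{le:match}
$P$ identifies $(\cF,\cF')$ if and only if every matching pair is trivial.
\end{lemma}

\begin{proof}
Let $Q$ and $Q'$ have weights $u$ and $v$. Then $Q|\cH=Q'|\cH$ says that $(u,v)$
is a matching pair. As
$E_P[|u_i-v_i|\mathbf 1_{A_i}]=E_P[|u_i-v_i|\pi_i]$, the equality $Q=Q'$ says that
the pair is trivial. Conversely, take any matching pair, add $\ee=(1,\dots,1)$ to
both vectors and divide by $1+E_P[\ip u\pi]$. This gives the weights of two such
measures and does not affect triviality.
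\end{proof}

Bounded solutions of \eqref{eq:match} of arbitrary sign become matching pairs when
a large multiple of $\ee$ is added to both vectors. We use this without further
comment. For unbounded solutions the sign matters, see Example~\ref{ex:limit}.

Write $\cF=\sigma(U)$ and $\cF'=\sigma(V)$ for measurable maps $U$ and $V$. This
is no restriction, since $U$ may be the identity map into $(\Omega,\cF)$. Define
measurable functions $\Gamma,\gamma,\alpha,\beta$ by
\[
\Gamma(U,V)=E_P[\pi\pi^\top\,|\,U,V],\quad \gamma=\Gamma\ee,\quad
\alpha(U)=E_P[\pi\,|\,U],\quad \beta(V)=E_P[\pi\,|\,V].
\]
Then $\gamma(U,V)=E_P[\pi\,|\,U,V]$. Every $\sigma(U,V)$-measurable vector $a$
satisfies $E_P[\ip a\pi^2\,|\,U,V]=a^\top\Gamma(U,V)\,a$, and therefore
\begin{equation}\label{eq:gram}
\ip a\pi=0\ \text{ almost surely}\quad\iff\quad
\Gamma(U,V)\,a=0\ \text{ almost surely}.
\end{equation}
Theorem~\ref{th:old} treats the equation $\Gamma(U,V)(u-v)=0$ separately for each
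value of $(U,V)$. But one value of $u$ enters this equation for many values of
$V$, and conversely. We use these equations jointly.

\begin{definition}[Design]
A \emph{design} consists of random pairs $(U_j,V_j)$ and events $E_{jk}$,
$j,k\ge1$, on an auxiliary probability space, such that
\begin{itemize}
\item[(i)] each $(U_j,V_j)$ is distributed as $(U,V)$ under $P$, and each $E_{jj}$
has probability one;
\item[(ii)] $E_{jk}\cap\{(U_j,V_k)\in N\}$ has probability zero whenever
$P[(U,V)\in N]=0$.
\end{itemize}
Its \emph{$n$-th ambiguity} $\delta_n$ is the supremum of
$\max_i\gamma_i(U_1,V_1)\,|a_{1,i}-b_{1,i}|$ over all vectors
$a_1,\dots,a_n,b_1,\dots,b_n\in[0,\infty)^\ell$ which satisfy
\begin{subequations}\label{eq:LP}
\begin{gather}
\Gamma(U_j,V_k)\,(a_j-b_k)=0\quad\text{for all $j,k\le n$ such that $E_{jk}$
occurs},\label{eq:LPa}\\
\frac1n\sum_{j=1}^n\bigl(\ip{a_j}{\alpha(U_j)}+\ip{b_j}{\beta(V_j)}\bigr)\le1.
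\label{eq:LPb}
\end{gather}
\end{subequations}
\end{definition}

Thus $\delta_n$ is the largest of the values of $2\ell$ finite linear programmes,
whose coefficients involve only the source. Designs always exist: one may take
all pairs equal and all $E_{jk}$ certain. The next assumption provides a better
one.

\begin{assumption}[Domination]\label{as:dom}
$U=(Z,S)$ and $V=(Z,T)$ for random vectors $Z,S,T$, which may be constant. For
almost every $z$, the conditional distribution $\lambda_z$ of $(S,T)$ given $Z=z$
has a density $\rho(z,\cdot,\cdot)$ with respect to the product of its marginals
$\mu_z$ and $\nu_z$, where $\rho$ is a Borel function.
\end{assumption}

Suppose that $X$ has a density with respect to a product of $\sigma$-finite
measures. This covers discrete, continuous and mixed features with any support.
Then Assumption~\ref{as:dom} holds for all pairs $(\cF_I,\cF_J)$. Take
$Z=X_{I\cap J}$, $S=X_{I\setminus J}$ and $T=X_{J\setminus I}$, and let $\rho$ be
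the conditional density of $(S,T)$ divided by the product of its marginal
densities.

Under Assumption~\ref{as:dom}, the \emph{recombination design} is defined as
follows. Draw $Z$ and then, given $Z$, independent pairs $(S_j,T_j)$ from
$\lambda_Z$. Put
\[
U_j=(Z,S_j),\qquad V_k=(Z,T_k),\qquad E_{jk}=\{\rho(Z,S_j,T_k)>0\}.
\]
This is a design because $\lambda_z$ and $\mu_z\otimes\nu_z$ are equivalent on
$\{\rho>0\}$.

\begin{theorem}[Identifiability]\label{th:exact}
Let $\cF$ and $\cF'$ be arbitrary sub-$\sigma$-algebras of $\cH$.
\begin{itemize}
\item[(i)] Under the hypothesis of Theorem~\ref{th:old}, every design has
$\delta_n=0$ almost surely for all $n$.
\item[(ii)] If $\delta_n\to0$ almost surely for some design, then $P$ identifies
$(\cF,\cF')$.
\item[(iii)] Under Assumption~\ref{as:dom}, $P$ identifies $(\cF,\cF')$ if and
only if $\delta_n\to0$ almost surely for the recombination design.
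\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{se:proofs}. Its main step extends limits of
solutions of \eqref{eq:LP} to a matching pair on the whole space. The next example
shows that the limit in (iii) cannot be replaced by the vanishing of some
$\delta_n$.

\begin{example}\label{ex:limit}
Let $S$ and $T$ be independent and uniform on $(0,1)$ and $\{1,2\}$ respectively.
Let $\cH=\sigma(S,T)$, $\cF=\sigma(S)$, $\cF'=\sigma(T)$, $\ell=2$ and
$\pi_1(s,t)=(1+s^t)/3$. The vectors $\pi(s,1)$ and $\pi(s,2)$ are linearly
independent for $0<s<1$.

In a matching pair, $u$ is bounded because $v$ is bounded, $u\ge0$ and
$\pi_i\ge1/3$. Moreover, for almost every $s$,
\[
\ip{u(s)}{\pi(s,1)-\pi(s,2)}=\ip{v(1)}{\pi(s,1)}-\ip{v(2)}{\pi(s,2)}.
\]
Letting $s\to0$ and $s\to1$ shows that $v(1)-v(2)$ is orthogonal to $(1,2)$ and to
$(2,1)$. So $v$ is constant and $u=v$. Hence $P$ identifies $(\cF,\cF')$.

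Nevertheless, the recombination design has $\delta_n>0$ for every $n$. Take
$b_k=T_k\ee$ and define $a_j$ by $\ip{a_j}{\pi(S_j,t)}=t$ for $t=1,2$. Then
\eqref{eq:LPa} holds, and $a_1\ne b_1$ because $a_1$ is not a multiple of $\ee$.
Adding a large multiple of $\ee$ and rescaling gives a feasible point.
\end{example}

\subsection{How many discrete features may shift?}

Let the feature space $\mathcal X$ be finite, and fix a feature distribution which
charges every point. Then $\cF$ and $\cF'$ correspond to partitions of
$\mathcal X$. Let $G(\cF,\cF')$ be the bipartite multigraph with the cells of
$\cF$ on one side and the cells of $\cF'$ on the other. Each $x\in\mathcal X$ is
an edge, joining the two cells which contain it. `Almost every posterior' refers
to Lebesgue measure on the product of $|\mathcal X|$ probability simplices.

\begin{theorem}\label{th:trees}
If every connected component of $G(\cF,\cF')$ contains $\ell$ edge-disjoint
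spanning trees, then $P$ identifies $(\cF,\cF')$ for almost every posterior.
Otherwise it does so for no strictly positive posterior.
\end{theorem}

\begin{proof}
Let $\pi$ be strictly positive. A pair $(u,v)$ assigns a vector in $\R^\ell$ to
each vertex, and it is trivial exactly when it is constant on each component.
Subtracting such constants, we may assume that it vanishes at one chosen vertex
per component. Let $n$ be the number of remaining vertices. Let $B$ be the
$|\mathcal X|\times n$ incidence matrix of edges and remaining vertices, with
entries $+1$ for cells of $\cF$ and $-1$ for cells of $\cF'$. By
Lemma~\ref{le:match}, $P$ identifies $(\cF,\cF')$ if and only if
\[
M_\pi=\bigl(\operatorname{diag}(\pi_1)B\ \big|\ \cdots\ \big|\
\operatorname{diag}(\pi_\ell)B\bigr)
\]
has rank $\ell n$. Recall that $n$ rows of $B$ are linearly independent exactly
when their edges form a maximal forest, that is, a spanning tree in each
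component.

We now argue as in \cite{WW}. Suppose that a minor of $M_\pi$ of order $\ell n$ is
non-zero. Its Laplace expansion along the $\ell$ blocks of columns has a non-zero
term, and this term exhibits $\ell$ disjoint maximal forests. Conversely, given
$\ell$ such forests, consider the minor formed by their edges. It is a polynomial
in $\pi$. It is non-zero if $\pi(x)$ is the $i$-th unit vector on the $i$-th
forest for each $i$, since the matrix is then block diagonal. Hence it is non-zero
for almost every posterior.
\end{proof}

\begin{corollary}[Sharp threshold]\label{co:threshold}
Let $X_j$ take $c_j\ge2$ values, $j=1,\dots,d$, and let all combinations of values
have positive probability. Write $c_K=\prod_{j\in K}c_j$.
\begin{itemize}
\item[(i)] $P$ identifies $(\cF_I,\cF_J)$ for almost every posterior if
\begin{equation}\label{eq:count}
\ell\,(c_I+c_J-c_{I\cap J})\ \le\ c_1\cdots c_d.
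\end{equation}
\item[(ii)] Let all $c_j$ equal $c$, and let $0\le m\le d$. Then $P$ identifies
$\fF_m$ for almost every posterior if
\begin{equation}\label{eq:threshold}
\ell\,\bigl(2-c^{-\min(m,\,d-m)}\bigr)\ \le\ c^{\,d-m}.
\end{equation}
\end{itemize}
In both cases, if the inequality fails then identifiability fails for every
strictly positive posterior.
\end{corollary}

\begin{proof}
The graph has $c_{I\cap J}$ components. Each is complete bipartite, with
$n_1=c_{I\setminus J}$ and $n_2=c_{J\setminus I}$ vertices on the two sides and
edges of multiplicity $n_3=\prod_{j\notin I\cup J}c_j$. Inequality
\eqref{eq:count} says that $\ell(n_1+n_2-1)\le n_1n_2n_3$. By counting edges, this
is necessary for $\ell$ disjoint spanning trees.

It is also sufficient. By symmetry, a uniformly random spanning tree of a
component contains each edge with probability $(n_1+n_2-1)/(n_1n_2n_3)\le1/\ell$.
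If the vertices are split into $k$ parts, every spanning tree has at least $k-1$
edges between different parts. Taking expectations shows that the component has at
least $\ell(k-1)$ such edges. Fact~(F2) of Appendix~\ref{se:tools} provides the
trees, and (i) follows with its converse.

For (ii), it suffices to consider $|I|=|J|=m$, since enlarging $I$ and $J$
preserves matching pairs. With $j=|I\setminus J|$, \eqref{eq:count} becomes
$\ell(2-c^{-j})\le c^{d-m}$. The largest possible $j$ is $\min(m,d-m)$.
\end{proof}

\begin{example}
Take two classes and $20$ binary features. By Remark~\ref{rm:barrier}, the earlier
conditions need $m\le9$. Inequality \eqref{eq:threshold} holds exactly for
$m\le18$. For any $\ell$ and $d\ge2$, it admits $m=d-1$ exactly when $c\ge2\ell$.
\end{example}

\subsection{Continuous features with polynomial log-odds}

\begin{assumption}\label{as:cont}
The feature space is an open set $O\subset\R^d$, $d\ge2$. Under $P$, the feature
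vector $X$ has a positive continuous Lebesgue density $p$ on $O$. The posterior is
$\pi_i=e^{g_i}/\sum_ke^{g_k}$, with real-analytic functions $g_1,\dots,g_\ell$
on $O$.
\end{assumption}

When the $g_i$ are polynomials, it is enough to look at two classes at a time.

\begin{theorem}\label{th:poly}
Under Assumption~\ref{as:cont}, let the $g_i$ be polynomials. Suppose that for all
$i\ne k$, the log-odds $g_i-g_k$ contain a monomial which involves a variable with
index outside $I$ and a variable, possibly the same one, with index outside $J$.
Then $P$ identifies $(\cF_I,\cF_J)$. If $O$ is bounded, this condition is also
necessary.
\end{theorem}

The proof is in Appendix~\ref{se:proofs}.

\begin{example}
Let the classes be Gaussian on $\R^d$, with inverse covariance matrices
$\Lambda_i$. Suppose that for $i\ne k$, no off-diagonal entry of
$\Lambda_i-\Lambda_k$ vanishes. Then $g_i-g_k$ contains every product of two
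different variables, and so $P$ identifies $\fF_{d-1}$.

In contrast, let the $g_i$ be affine and $O$ be bounded. Then $P$ identifies
$\fF_m$ if and only if each $g_i-g_k$, $i\ne k$, depends on more than $2m$
features. So the restriction $m<d/2$ is needed for logistic models without
interactions, and interactions which differ between the classes can remove it.
\end{example}

\subsection{Unknown transformations of the features}

We now let the shift act through an unknown function of the features. There may be
uncountably many candidates, and Assumption~\ref{as:dom} is not imposed.

\begin{definition}\label{de:family}
A \emph{parametric family} consists of real-analytic maps
$\phi_\theta:O\to\R^{d-1}$, indexed by an open subset of some $\R^q$, such that
$(\theta,x)\mapsto\phi_\theta(x)$ is infinitely differentiable. Let $\Phi$ be a
union of countably many parametric families. Then $\fF(\Phi)$ denotes the set of
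all $\sigma(f(X))$, where $f:O\to\R^{d-1}$ is Borel and almost every point of $O$
has a neighbourhood on which $f$ equals some member of $\Phi$.
\end{definition}

Maps with fewer outputs are included by appending zeros. A single $\Phi$ may
contain all polynomial maps into $\R^{d-1}$, of all degrees, together with all
$\tanh$ networks with $d-1$ outputs, of all sizes. Then $\fF(\Phi)$ contains
$\fF_{d-1}$ and the example $\sigma(\|X\|)=\sigma(\|X\|^2)$ of \cite{T24}. It also
covers all linear maps of rank below $d$ and, since they are piecewise affine, all
ReLU networks with fewer than $d$ outputs.

\begin{definition}
A random real-analytic map $g=(g_1,\dots,g_{\ell-1})$ on $O$ is \emph{diffuse} if,
for each $x\in O$ and $r\ge0$, its partial derivatives at $x$ of orders
$0,\dots,r$ have a joint Lebesgue density.
\end{definition}

\begin{example}\label{ex:diffuse}
Let $g^0$ be any real-analytic map and $\varepsilon>0$. With multi-indices
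$\kappa$ and independent $\xi_{i\kappa}$, uniform on $[-1,1]$, put
\[
g_i(x)=g_i^0(x)+\varepsilon\,e^{-\|x\|^2}\sum_\kappa\xi_{i\kappa}\,
\frac{x^\kappa}{\kappa!}.
\]
Given the $\xi_{i\kappa}$ with $|\kappa|>r$, the derivatives at $x$ up to order
$r$ are an invertible affine function of the remaining coefficients. So $g$ is
diffuse. Moreover, $|g_i-g_i^0|\le\varepsilon e^{d/4}$ everywhere.
\end{example}

\begin{theorem}[Unknown transformations]\label{th:generic}
Fix $O$ and $p$ as in Assumption~\ref{as:cont}, and $\Phi$ as in
Definition~\ref{de:family}. Let $(g_1,\dots,g_{\ell-1})$ be diffuse and
$g_\ell=0$. Then, with probability one, $P$ identifies the whole family
$\fF(\Phi)$.
\end{theorem}

The proof is in Appendix~\ref{se:proofs}. The exceptional null set does not depend
on the transformations or on the targets. By Example~\ref{ex:diffuse}, an
arbitrarily small random perturbation of any analytic posterior almost surely
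gives a source which identifies $\fF(\Phi)$.

\begin{remark}[Sharpness]
For every source as in Assumption~\ref{as:cont}, the vectors $u=(1,0,\dots,0)$ and
$v=\pi_1\ee$ form a non-trivial matching pair for $\{\emptyset,\Omega\}$ and
$\sigma(\pi_1)$. As $\sigma(\pi_1)\subset\cH$, the dimension $d-1$ in
Theorem~\ref{th:generic} cannot be raised to $d$. As $\pi_1$ is analytic, $\Phi$
cannot be replaced by the set of all analytic maps, even those with a single
output.
\end{remark}

\section{How to recover the target distribution?}\label{se:how}

Suppose that $P$ identifies $\fF$ and that $Q$ is an SJS for some member of $\fF$.
Let $h$ be the density of $Q|\cH$ with respect to $P|\cH$. By
Lemma~\ref{le:match}, every solution $v\ge0$ of $\ip v\pi=h$ which is measurable
for any member of $\fF$ is a weight of $Q$. So any exact fit determines $Q$, and
with it all members of $\fF$ which entail SJS.

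This complements Remark~4.4 of \cite{T24}, where it is proposed to fit only the
$d$ models which leave out one feature. One of these models fits exactly, but
Theorem~\ref{th:old} cannot exclude that another one fits with a wrong target.
Corollary~\ref{co:threshold} (for $c\ge2\ell$) and Theorems~\ref{th:poly} and
\ref{th:generic} give conditions which exclude this.

For continuous features, a differential operator takes over the role of the
inverse confusion matrix.

\begin{proposition}[Inversion formula]\label{pr:inverse}
In the setting of Theorem~\ref{th:generic}, the following holds with probability
one. For all $\phi,\psi\in\Phi$ there are an open set $O'\subset O$, with
$O\setminus O'$ a null set, and linear differential operators $D_1,\dots,D_\ell$
with analytic coefficients on $O'$ such that
\begin{equation}\label{eq:inverse}
\int w_i\,\eta\,dx\ =\ \int\ip w\pi\,D_i^*\eta\,dx,\qquad
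w=u\circ\phi-v\circ\psi,\quad i=1,\dots,\ell.
\end{equation}
Here $D_i^*$ is the formal adjoint of $D_i$, $\eta\in C_c^\infty(O')$ is
arbitrary, and $u,v:\R^{d-1}\to\R^\ell$ are any Borel maps for which $u\circ\phi$
and $v\circ\psi$ are integrable on the support of $\eta$.
\end{proposition}

The proof is in Appendix~\ref{se:proofs}. If $Q$ has the weight $w(X)$ and is
either a $\sigma(\phi(X))$-SJS or a $\sigma(\psi(X))$-SJS, then \eqref{eq:inverse}
becomes
\[
\int w_i\,\eta\,dx\ =\ E_Q\Bigl[\frac{D_i^*\eta(X)}{p(X)}\Bigr].
\]
The right-hand side needs neither target labels nor knowledge of which of the two
transformations is the true one.

\section{Conclusions}

Identifiability of SJS does not, as a rule, require that few features shift. For
almost every source, it is enough that one continuous feature is left out of the
weight, or that the discrete features left out take $2\ell$ values jointly. It
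need not be known which features these are. The rank condition of \cite{T24} is a
special case of a criterion which is exact whenever the features have a joint
density and subsets of them shift.

Two questions remain open. We have not proved that the criterion of
Theorem~\ref{th:exact} is necessary without Assumption~\ref{as:dom}. Also, our
results concern distributions and give no rates for finite samples. The operators
in Proposition~\ref{pr:inverse} can be of high order, so estimation may be hard
when almost all features shift.

\appendix

\section{Notation and standard facts}\label{se:tools}

For $a\in\R^\ell$, we write $|a|=\sum_i|a_i|$, and $a^-$ for the vector of
negative parts. The unit vectors are $e_1,\dots,e_\ell$, and $\ee$ is their sum.
The Moore--Penrose inverse $K^+$ of a matrix $K$ is a Borel function of $K$, and
$K^+K$ is the orthogonal projection onto $(\ker K)^\perp$. The \emph{$r$-jet}
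$j_x^rf$ is the Taylor polynomial of order $r$ of $f$ at $x$. We use the following
facts.
\begin{itemize}
\item[(F1)] Let $B$ be a Borel subset of a product $Y\times Y'$ of Polish spaces,
and let $\mu$ be a Borel probability measure on $Y$. The projection of $B$ to $Y$
is measurable for the completion of $\mu$. There is a Borel map $f:Y\to Y'$ with
$(y,f(y))\in B$ for $\mu$-almost every $y$ in this projection
(Kechris~\cite[Theorems~18.1 and 21.10]{Kec}).
\item[(F2)] A finite multigraph has $\ell$ edge-disjoint spanning trees if and
only if, for every partition of its vertices into $k$ non-empty parts, at least
$\ell(k-1)$ edges join different parts (Tutte~\cite{Tut},
Nash-Williams~\cite{NW}).
\item[(F3)] A real-analytic function on a connected open set vanishes identically
or only on a null set. The image of an open subset of $\R^k$ under a smooth map
into $\R^n$, $n>k$, is a null set.
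\end{itemize}

\section{Proofs}\label{se:proofs}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:exact}}]
\emph{Part (i).} Let $a$ be a column of the orthogonal projection onto
$\ker\Gamma(U,V)$. It is bounded and $\cG$-measurable, and $\ip a\pi=0$ by
\eqref{eq:gram}. Since $E_P[Y_i\pi_k\,|\,\cG]=R_{ik}\gamma_k$, we obtain
$\sum_kR_{ik}\gamma_ka_k=0$ for all $i$. Hence $\gamma_ka_k=0$ for all $k$. Almost
surely, the same then holds for every vector in $\ker\Gamma(U,V)$. By
\eqref{eq:LPa} with $j=k=1$, it follows that $\delta_n=0$.

\medskip
\emph{Part (ii).} Let $(u(U),v(V))$ be a matching pair. By \eqref{eq:gram} and the
definition of a design, $a_j=u(U_j)$ and $b_k=v(V_k)$ almost surely satisfy
\eqref{eq:LPa}. Let $m_n$ be the left-hand side of \eqref{eq:LPb} for these
vectors. Its expectation is finite and does not depend on $n$, so
$\liminf m_n<\infty$ almost surely by Fatou's lemma. Dividing the vectors by
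$1+m_n$ gives a feasible point. Therefore
\[
\gamma_i(U_1,V_1)\,|u_i(U_1)-v_i(V_1)|\ \le\ \liminf_{n\to\infty}\,
(1+m_n)\,\delta_n\ =\ 0.
\]
Taking expectations gives $E_P[\pi_i|u_i-v_i|]=0$, and Lemma~\ref{le:match}
applies.

\medskip
\emph{Part (iii).} Suppose that $P$ identifies $(\cF,\cF')$. We have to show that
$\delta_n\to0$. Changing the versions of $\Gamma,\alpha,\beta$ affects $\delta_n$
only on a null set. We choose Borel versions such that $\alpha$ and $\beta$ are
probability vectors, and $\Gamma$ is symmetric and positive semidefinite, with
non-negative entries of sum at most one. We also take $\Gamma=0$ on $\{\rho=0\}$.
Then \eqref{eq:LPa} may be imposed for all $j,k\le n$. The argument $z$ is mostly
suppressed.

\smallskip
\emph{Step 1: Removing irrelevant coordinates.} Let $L(s)$ be the span of the
$e_i$ with $\alpha_i(s)>0$. Define $L'(t)$ in the same way from $\beta$. We claim
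that for almost every $z$ and $\mu_z$-almost every $s$,
\begin{equation}\label{eq:kernel}
\{a:\ \Gamma(s,t)\,a=0\text{ for $\nu_z$-almost every }t\}\ =\ L(s)^\perp.
\end{equation}
By positive semidefiniteness, the left-hand side is the kernel of
\[
\bar\Gamma(s)=\int\Gamma(s,t)\,\rho(s,t)\,\nu_z(dt)
=E_P[\pi\pi^\top\,|\,Z=z,S=s].
\]
The $i$-th column of $\bar\Gamma$ is non-negative with sum $\alpha_i$, which gives
the inclusion $\supset$. Now let $a$ be a column of the orthogonal projection onto
$\ker\bar\Gamma$. It is bounded and $\cF$-measurable, and $\ip a\pi=0$ almost
surely. So $(\ee+a,\ee)$ is a matching pair. It is trivial by
Lemma~\ref{le:match}, and hence $a_i\alpha_i=0$ for all $i$. This proves
\eqref{eq:kernel}. The analogous statement holds for $L'$.

Given $Z$, each $(S_j,T_k)$ has a distribution which is absolutely continuous with
respect to $\mu_Z\otimes\nu_Z$. So $\Gamma(S_j,T_k)$ almost surely annihilates
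$L(S_j)^\perp$ and $L'(T_k)^\perp$. In particular, $\gamma_i(S_1,T_1)=0$ if
$\alpha_i(S_1)=0$ or $\beta_i(T_1)=0$. Projecting each $a_j$ onto $L(S_j)$ and
each $b_k$ onto $L'(T_k)$ therefore preserves the constraints and the objective.
From now on, feasibility includes $a_j\in L(S_j)$ and $b_k\in L'(T_k)$.

\smallskip
\emph{Step 2: Feasible points are bounded in each coordinate.} Let
$\chi(t)\in(0,1]$ be the smallest positive entry of $\beta(t)$. Fix $j$ and put
$H_n=\frac1n\sum_{k\le n}\chi(T_k)\Gamma(S_j,T_k)$. For a feasible point at level
$n\ge j$, \eqref{eq:LP} gives
\[
|H_na_j|=\Bigl|\frac1n\sum_{k\le n}\chi(T_k)\,\Gamma(S_j,T_k)\,b_k\Bigr|
\le\frac1n\sum_{k\le n}\chi(T_k)\,|b_k|
\le\frac1n\sum_{k\le n}\ip{b_k}{\beta(T_k)}\le1.
\]
By the strong law of large numbers, conditionally on $(Z,S_j)$, the matrices $H_n$
converge to $\int\chi(t)\Gamma(S_j,t)\,\nu_Z(dt)$. This limit is injective on
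$L(S_j)$ by \eqref{eq:kernel}. So, almost surely, $a_j$ is bounded uniformly over
all feasible points at all sufficiently large levels. The same holds for
each $b_k$.

\smallskip
\emph{Step 3: An extension formula.} Fix $z$ and a sequence
$\tau=(s_k,t_k)_{k\ge2}$. Put $K_r(s)=\sum_{k=2}^r\Gamma(s,t_k)$. Let $r(s)$ be
the least $r\ge2$ with $\ker K_r(s)=L(s)^\perp$, or $\infty$ if there is none. For
a sequence $y=(a_k,b_k)_{k\ge2}$ in $\R^{2\ell}$, define
\[
u_y(s)=K_{r(s)}(s)^+\sum_{k=2}^{r(s)}\Gamma(s,t_k)\,b_k,
\]
with $u_y(s)=0$ if $r(s)=\infty$. Define $r'(t)$ and $v_y(t)$ symmetrically, using
the $s_k$ and $a_k$. Both sequence spaces carry the product topology and are
Polish. The functions $u_y(s)$ and $v_y(t)$ are jointly Borel in $(z,\tau,y,s,t)$
and continuous in $y$.

Now take $z=Z$ and $\tau=(S_k,T_k)_{k\ge2}$. Given $Z$, fix an $s$ which satisfies
\eqref{eq:kernel}. Almost surely, all $K_r(s)$ annihilate $L(s)^\perp$, and
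$K_r(s)/r$ converges to a matrix which is injective on $L(s)$. Thus $r(s)<\infty$.
By Fubini's theorem and symmetry, almost surely $r(s)$ and $r'(t)$ are finite for
$\lambda_Z$-almost every $(s,t)$, and also for $(s,t)=(S_1,T_1)$.

With a feasible point at level $n$ we associate the sequence $y$ of its vectors
with indices $2,\dots,n$, followed by zeros. Sum \eqref{eq:LPa} over
$k=2,\dots,r(S_j)$ and apply $K_{r(S_j)}(S_j)^+$. Together with the symmetric
argument, this shows for all $j\le n$ that
\begin{equation}\label{eq:ext}
a_j=u_y(S_j)\ \text{ if }r(S_j)\le n,\qquad
b_j=v_y(T_j)\ \text{ if }r'(T_j)\le n.
\end{equation}

\smallskip
\emph{Step 4: Passing to the limit.} Call $(z,\tau,y)$ \emph{admissible} if
$u_y\ge0$, $v_y\ge0$ and $\Gamma\,(u_y-v_y)=0$ hold $\lambda_z$-almost everywhere,
and
\[
\int\bigl(\ip{u_y}\alpha+\ip{v_y}\beta\bigr)\,d\lambda_z\le1.
\]
We claim that almost surely, $(Z,\tau,y)$ is admissible whenever $y$ is a limit of
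sequences $y^{(n)}$ associated with feasible points, along a subsequence of levels
$n\to\infty$.

For $N\ge2$, let $W_N$ be the set of $(s,t)$ such that $r(s),r'(t)\le N$ and all
coefficients of the linear maps $y\mapsto u_y(s)$ and $y\mapsto v_y(t)$ lie in
$[-N,N]$. These sets increase to a set of full $\lambda_Z$-measure. Put
\begin{align*}
F_1(s,t,y)&=\mathbf 1_{W_N}\,\bigl(|u_y^-|+|v_y^-|+|\Gamma\,(u_y-v_y)|\bigr),\\
F_2(s,t,y)&=\mathbf 1_{W_N}\,\bigl(\ip{u_y}\alpha+\ip{v_y}\beta\bigr).
\end{align*}
These functions involve only the entries of $\tau$ and $y$ with indices up to $N$.
They vanish at $y=0$ and are Lipschitz in those entries of $y$, uniformly in
$(s,t)$. Apply the strong law for each rational value of these entries,
conditionally on $Z$ and the first $N$ pairs, and then use the Lipschitz bound.
It follows that almost surely, whenever $y^{(n)}\to y$ along a subsequence,
\[
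\frac1n\sum_{j\le n}F_i(S_j,T_j,y^{(n)})\ \longrightarrow\
\int F_i(s,t,y)\,\lambda_Z(ds,dt),\qquad i=1,2,
\]
along that subsequence. For feasible points and $n\ge N$, \eqref{eq:ext} and
\eqref{eq:LP} show that the average is $0$ for $i=1$ and at most $1$ for $i=2$.
Letting $N\to\infty$ proves the claim.

\smallskip
\emph{Step 5: Admissible triples are trivial.} Put
$\Delta_y(s,t)=\max_i\gamma_i(s,t)\,|u_{y,i}(s)-v_{y,i}(t)|$. The admissible
triples $(z,\tau,y)$ with $\int\Delta_y\,d\lambda_z>0$ form a Borel set. Suppose
that its projection to the $z$-coordinate has positive probability. By (F1), we
can select such a triple in a Borel way for all $z$ in a Borel set of positive
probability. Define $(u,v)$ as the selected $(u_y(S),v_y(T))$ if $Z$ is in this
set, and as zero otherwise. By \eqref{eq:gram}, this is a non-trivial matching
pair, which contradicts Lemma~\ref{le:match}.

So for almost every $z$, all admissible triples $(z,\tau,y)$ have $\Delta_y=0$
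$\lambda_z$-almost everywhere. Fix such a $z$ and any $\tau$. The set of
admissible $y$ has a countable dense subset, and $\Delta_y(s,t)$ is continuous in
$y$. Hence one $\lambda_z$-null set serves all admissible $y$. The set of
$(z,\tau,s,t)$ with $\Delta_y(s,t)>0$ for some admissible $y$ is measurable for
the completed distribution, by (F1). Given $Z$ and $\tau$, the pair $(S_1,T_1)$
has distribution $\lambda_Z$. Fubini's theorem therefore shows that almost surely
\begin{equation}\label{eq:root}
\Delta_y(S_1,T_1)=0\quad\text{for all $y$ such that $(Z,\tau,y)$ is admissible}.
\end{equation}

\smallskip
\emph{Step 6: Conclusion.} Take an outcome outside the null sets above, and
suppose that $\delta_n\not\to0$. Then for some $\varepsilon>0$, there are feasible
points with objective at least $\varepsilon$ at infinitely many levels. By Step~2
and a diagonal argument, the associated $y^{(n)}$ converge to some $y$ along a
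subsequence. By Step~4, $(Z,\tau,y)$ is admissible. By \eqref{eq:ext} with $j=1$,
the objective equals $\Delta_{y^{(n)}}(S_1,T_1)$ for large $n$. Hence
$\Delta_y(S_1,T_1)\ge\varepsilon$, which contradicts \eqref{eq:root}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:poly}}]
We use the classical fact that $e^{q_1},\dots,e^{q_n}$ are linearly independent if
the $q_j$ are real polynomials with non-constant pairwise differences. To see
this, restrict a linear relation to a line on which the differences remain
non-constant. One of its terms then dominates all others at $+\infty$.

\smallskip
\emph{Sufficiency.} Write $z=x_{I\cap J}$, $s=x_{I\setminus J}$ and
$t=x_{J\setminus I}$, and let $y$ denote the remaining variables. Some of these
groups may be empty. Let $\mathcal P=\R[s]+\R[t]$ be the space of sums of a
polynomial in $s$ and a polynomial in $t$. Regard $g_i-g_k$ as a polynomial in
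$(s,t,y)$. By hypothesis, some monomial outside $\mathcal P$ has a coefficient
which is a non-zero polynomial in $z$.

Take a matching pair and an open box in $O$. For almost every $z$, which we now
fix and suppress, we have $g_i-g_k\notin\mathcal P$ for all $i\ne k$, and
\begin{equation}\label{eq:exp}
\sum_{i=1}^\ell\bigl(u_i(s)-v_i(t)\bigr)\,e^{g_i(s,t,y)}=0
\end{equation}
almost everywhere on the corresponding section of the box.

As no difference $g_i-g_k$ lies in $\R[s]$, there is an $s_0$ for which the
polynomials $g_i(s_0,\cdot,\cdot)$ have non-constant differences. Their
exponentials are linearly independent. So
$\det(e^{g_i(s,t_k,y_k)})_{k,i\le\ell}$ is a non-zero analytic function of $s$ and
the $(t_k,y_k)$. By (F3) and Fubini's theorem, we can choose the $(t_k,y_k)$ so
that this determinant $C(s)$ does not vanish identically and \eqref{eq:exp} holds
at each $(t_k,y_k)$ for almost every $s$.

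Cramer's rule now gives $u_i=C_i/C$ almost everywhere, where $C$ and the $C_i$ are
finite linear combinations of functions $e^q$ with $q\in\R[s]$. In the same way,
$v_i=C_i'/C'$ almost everywhere, with exponents in $\R[t]$ and $C'\not\equiv0$.
By \eqref{eq:exp} and analyticity,
\[
\sum_{i=1}^\ell\,(C_iC'-C_i'C)\,e^{g_i}=0\quad\text{identically}.
\]
The $i$-th summand is a linear combination of functions $e^q$ with
$q\in g_i+\mathcal P$. These $\ell$ cosets are disjoint and invariant under adding
constants. By linear independence, each summand vanishes. So $u=v$ almost
everywhere on the section, hence on the box, and hence on $O$.

\smallskip
\emph{Necessity.} If the condition fails, then $g_i-g_k=f(x_I)-f'(x_J)$ for some
$i\ne k$ and polynomials $f,f'$. This means that $e^f\pi_k=e^{f'}\pi_i$. On a
bounded set $O$, the vectors $u=\exp(f)\,e_k$ and $v=\exp(f')\,e_i$ are bounded,
and they form a non-trivial matching pair.
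\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{pr:inverse}}]
By countability, we may let $\phi=\phi_\theta$ and $\psi=\psi_{\theta'}$ range
over two fixed parametric families, with $q$ and $q'$ parameters. The spaces of
$r$-jets of scalar functions of $d$ and of $d-1$ variables have dimensions
\[
n=\binom{d+r}{d}\qquad\text{and}\qquad n'=\binom{d-1+r}{d-1}=\frac{d}{d+r}\,n.
\]
Fix $r$ so large that
\begin{equation}\label{eq:dim}
2\ell n'+q+q'<n.
\end{equation}

\emph{Step 1: A dimension count.} We claim that with probability one,
\begin{equation}\label{eq:jet}
j_x^r\ip w\pi=0\quad\Longrightarrow\quad w(x)=0
\end{equation}
holds for all $x\in O\cap\mathbb Q^d$, all $\theta,\theta'$ and all
$w=u\circ\phi_\theta-v\circ\psi_{\theta'}$, where $u$ and $v$ are polynomial maps
of degree at most $r$.

It is enough to treat one $x$. Put $o_i=e^{g_i}$ for $i<\ell$. Exponentiation maps
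the space of jets diffeomorphically onto an open subset. So
$(j_x^ro_i)_{i<\ell}$ has a density on $\R^{(\ell-1)n}$. Suppose that
\eqref{eq:jet} fails for some $w$. Dividing by $\pi_\ell$ gives
\[
j_x^r\Bigl(w_\ell+\sum_{k<\ell}w_k\,o_k\Bigr)=0.
\]
As $w(x)\ne0$, this forces $w_i(x)\ne0$ for some $i<\ell$. Then
\[
j_x^ro_i=-\,j_x^r\Bigl(\frac1{w_i}\Bigl(w_\ell+\sum_{k<\ell,\ k\ne i}
w_k\,o_k\Bigr)\Bigr).
\]
On the open set where $w_i(x)\ne0$, the right-hand side is a smooth function of
$\theta$, $\theta'$, the coefficients of $u$ and $v$, and the $\ell-2$ other jets
$j_x^ro_k$. These are $q+q'+2\ell n'+(\ell-2)n$ real variables, which is fewer
than $(\ell-1)n$ by \eqref{eq:dim}. By (F3), $(j_x^ro_k)_{k<\ell}$ then lies in
one of $\ell-1$ null sets which do not depend on $g$. This has probability zero.

\smallskip
\emph{Step 2: The operators.} Fix an outcome for which the claim of Step~1 holds,
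and fix any $\phi$ and $\psi$ from the two families. For smooth $u$ and $v$, let
$\zeta(x)=(j^r_{\phi(x)}u,\ j^r_{\psi(x)}v)\in\R^{2\ell n'}$. By the chain and
product rules,
\[
j_x^r\ip w\pi=M(x)\,\zeta(x)\qquad\text{and}\qquad w(x)=L\,\zeta(x).
\]
Here the matrix $M(x)$ is analytic in $x$, the matrix $L$ is constant, and neither
depends on $u$ or $v$. At a given $x$, polynomials of degree at most $r$ realise
every value of $\zeta(x)$. So \eqref{eq:jet} says that $\ker M(x)\subset\ker L$
for rational $x$.

Consider a connected component of $O$, and let $k$ be the largest rank of $M$ on
it. The matrix obtained by appending the rows of $L$ to $M(x)$ has rank at most
$k$ at rational points. By continuity, this holds on the whole component. Choose a
$k\times k$ minor of $M$ which does not vanish identically. By (F3), it is
non-zero on an open subset of full measure. On this subset its $k$ rows span the
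row space of the enlarged matrix. Cramer's rule gives $L=C(x)M(x)$ there, with an
analytic matrix $C$.

Let $O'$ be the union of these subsets over all components, and put
$D_if(x)=(C(x)\,j_x^rf)_i$. Then $w_i=D_i\ip w\pi$ on $O'$ for all smooth $u$ and
$v$. Integration by parts yields \eqref{eq:inverse} in this case.

\smallskip
\emph{Step 3: Removing smoothness.} Let $K$ be the support of $\eta$. The images
of Lebesgue measure on $K$ under $\phi$ and $\psi$ are finite Borel measures on
$\R^{d-1}$. Smooth functions are dense in $L^1$ of any such measure. So there are
smooth $u^{(j)}$ and $v^{(j)}$ with $u^{(j)}\circ\phi\to u\circ\phi$ and
$v^{(j)}\circ\psi\to v\circ\psi$ in $L^1(K)$. As $\eta$, $D_i^*\eta$ and $\pi$ are
bounded, both sides of \eqref{eq:inverse} converge.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:generic}}]
Fix an outcome for which Proposition~\ref{pr:inverse} holds. Let $f$ and $f'$ be
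maps as in Definition~\ref{de:family}, and let $(u(f(X)),v(f'(X)))$ be a matching
pair. The functions $p\,\pi_i$ are positive and continuous, so $u\circ f$ and
$v\circ f'$ are locally Lebesgue integrable on $O$. Their difference $w$ satisfies
$\ip w\pi=0$ almost everywhere.

Up to a null set, $O$ is covered by countably many balls $B$ on each of which
$f=\phi$ and $f'=\psi$ for some $\phi,\psi\in\Phi$. By \eqref{eq:inverse},
$\int w_i\,\eta\,dx=0$ for all $i$ and all $\eta\in C_c^\infty(B\cap O')$. Hence
$w=0$ almost everywhere on each $B$, and so on $O$. The pair is trivial, and
Lemma~\ref{le:match} completes the proof.
\end{proof}

\end{document}
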